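# Learning Unambiguous Context-Free Languages from Arbitrarily Fallible Experts: A Quasi-Polynomial Algorithm for Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert labels the strings of length $L$ and may err on any set of them. We show that under every product distribution, membership queries suffice to predict the expert within $\epsilon$ of the best unambiguous context-free grammar with $s$ rules. For a fixed alphabet and constant confidence, the running time is $(sL/\epsilon)^{O(\log L)}$. The queries are nonadaptive and the hypothesis is a circuit. More generally, for every constant $k$, functions that have $k$-party number-on-forehead protocols of polylogarithmic cost for all partitions of the input into $k$ intervals are agnostically learnable from queries, under product distributions, in quasi-polynomial time.

**Keywords:** Agnostic Learning, Persistent Errors, Fallible Expert, Context-Free Grammars, Multiparty Communication

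## 1. Introduction

Consider an engineer who must replace an old program that accepts or rejects strings. The specification is lost, but the program can be run on any input. It has bugs, and these are not coin tosses. They may be common on one kind of input and absent on another, and they may follow a pattern of their own. If some simple specification explains most of the program's behavior, can the engineer find an explanation that is as good?

Ron and Rubinfeld [20] studied such a *fallible expert* when the specification is a deterministic finite automaton (DFA). They gave a polynomial time algorithm for the uniform distribution, assuming that errors occur independently at a fixed rate. They closed by asking about error rates that vary from string to string, and about other input distributions.

We place no restriction on the errors, and we replace automata by grammars. The results are as follows.

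1. Under any product distribution on strings of length $L$, and for any expert, we find a hypothesis whose disagreement with the expert is within $\epsilon$ of that of the best unambiguous grammar with $s$ rules in Chomsky normal form. For a fixed alphabet and constant confidence, the time is $(sL/\epsilon)^{O(\log L)}$ (Theorem 2). The unambiguous languages include all deterministic context-free languages.

2. This follows from a general theorem. Suppose that for every partition of the positions into $k$ intervals, each function in a class has a deterministic $k$-party number-on-forehead protocol of cost $c$. Then the class can be learned in the same sense in time $(2^cL/\epsilon)^{O(k^42^k\log L)}$ (Theorem 1). Other examples are deterministic one-way multihead automata and Boolean combinations of a few unambiguous languages.

3. Suppose the distribution is uniform, and the expert errs independently on each string $x$ with its own probability $\eta(x)\le 1/2-\gamma$. If $L$ exceeds a polylogarithmic threshold, the hypothesis is $\epsilon$-close to the true language (Theorem 3).

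The running time is quasi-polynomial, and the hypothesis is not a grammar. Our results therefore do not subsume the polynomial time result of [20].

The technique is to rebuild a function repeatedly, once for each partition into $k$ intervals. The rebuilt value at $x$ is computed from values at strings in which some interval of $x$ has been overwritten by random letters. Rebuilding hardly increases the distance to any function in the class. After all partitions have been used, the strings that are consulted retain almost nothing of $x$, so they can be queried in advance. In the natural order of the partitions there can be exponentially many such strings. The central fact of the paper is that in *bit-reversed* order there are only quasi-polynomially many.

## 2. Related Results

Angluin [1] learns DFAs from an infallible expert under every distribution. Angluin and Kharitonov [2] show, under cryptographic assumptions, that this is impossible for context-free grammars. Query algorithms for grammars have mostly treated special subclasses and infallible experts; see [14] and its references.

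The model with unrestricted errors is the *agnostic* model of Kearns, Schapire and Sellie [17]. Feldman [7] shows that queries do not help a distribution-free agnostic learner. Together with the cryptographic lower bound of Kearns and Valiant [18], this means that some assumption on the distribution is needed even for DFAs.

Under the uniform distribution, Gopalan, Kalai and Klivans [10] agnostically learn decision trees in polynomial time. Gheorghiu [9] agnostically learns polynomial size DNF formulas to inverse polynomial accuracy in time $L^{O(\log L/\log\log L)}$. There are also agnostic learners for quantum states that have low rank across the cuts of a given tensor network [4]. Unambiguous grammars need have neither large Fourier coefficients nor low rank across the middle of the string, as an example in Section 4 shows.

Carmosino, Impagliazzo, Kabanets and Kolokolova [5] derive learning algorithms from natural lower bounds, for circuit classes that can evaluate a Nisan–Wigderson generator. Karchmer [15] asks which learning algorithms follow from lower bounds proved by communication complexity. In [16] he obtains agnostic query learners from number-on-forehead protocols, with a running time that beats exhaustive querying but remains exponential in $L$. That is the closest predecessor of Theorem 1.

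Several ingredients are borrowed:

- Inequality 1 comes from Babai, Nisan and Szegedy [3] and Chung and Tetali [6]. Karchmer uses it for prediction.
- The rebuilding step is a stochastic form of weak regularity [8, 21], with the dual functions of Green and Tao [11] as tests.
- Gheorghiu [9] composes reconstructions that are defined on the whole domain, adds their losses against one fixed comparator, and repeats the reconstruction to obtain an agnostic learner. We follow this plan. His reconstructions act on disjoint blocks, and their costs multiply.
- Our outer loop is projected gradient descent, as in [22, 10].

The new ingredient is the ordering of overlapping reconstructions in Lemma 3. It allows polynomially many of them to be composed at the price of logarithmically many.

## 3. Preliminaries

Let $\Sigma$ be an alphabet with at least two letters, and let $L\ge2$. Positions are numbered $0,\dots,L-1$. Let $\mu$ be a product distribution on $\Sigma^L$. The learner can sample from $\mu$ but need not know it. For real functions on $\Sigma^L$, write $\langle F,G\rangle=E_{x\sim\mu}[F(x)G(x)]$ and $\|F\|^2=\langle F,F\rangle$.

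A language is identified with the function that is $1$ on its members and $-1$ elsewhere. The *expert* is an arbitrary function $\mathcal E:\Sigma^L\to\{-1,1\}$, which the learner may query. For $h:\Sigma^L\to\{-1,1\}$ let

$$\mathrm{err}(h)=\Pr_{x\sim\mu}[h(x)\ne\mathcal E(x)]=\tfrac12\bigl(1-\langle \mathcal E,h\rangle\bigr).$$

Fix $k\ge2$ and write $[k]=\{1,\dots,k\}$.

**Definition.** A *$k$-partition* divides the positions into $k$ consecutive intervals, called *blocks*. Blocks may be empty. A *cylinder product* for the partition is a function $\phi_1\phi_2\cdots\phi_k$, where $\phi_i:\Sigma^L\to[-1,1]$ does not depend on block $i$.

**Definition.** The *weight* of $g$ for a partition is the least sum of the absolute values of the coefficients in a linear combination of cylinder products that equals $g$. For $W\ge1$, we say that $g$ is *$(k,W)$-simple* if its weight is at most $W$ for every $k$-partition.

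Weight is subadditive. It is also submultiplicative, since cylinder products are closed under multiplication. A function with values in $[-1,1]$ that ignores some block has weight at most $1$.

In a number-on-forehead protocol, party $i$ sees all blocks except block $i$, and the parties broadcast bits until the output is determined. The indicator of each transcript of a deterministic protocol is a cylinder product. A protocol of cost $c$ therefore gives weight at most $2^c$.

For strings $x,p$ and $S\subseteq[k]$, let $x[S\leftarrow p]$ be $x$ with the blocks in $S$ replaced by the corresponding blocks of $p$. For independent $x,p\sim\mu$, define

$$\mathrm{cube}(r)=E_{x,p}\prod_{S\subseteq[k]}r\bigl(x[S\leftarrow p]\bigr).$$

**Inequality 1** ([3, 6]). *For every real function $r$, $\mathrm{cube}(r)\ge0$. If $g$ has weight at most $W$, then $|\langle r,g\rangle|\le W\,\mathrm{cube}(r)^{1/2^k}$.*

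**Proof:** It suffices to treat $g=\phi_1\cdots\phi_k$. Let

$$A_i=E_{x,p}\prod_{S\subseteq[i]}(r\,\phi_{i+1}\cdots\phi_k)\bigl(x[S\leftarrow p]\bigr).$$

Then $A_0=\langle r,g\rangle$ and $A_k=\mathrm{cube}(r)$. In $A_{i-1}$, the product of the factors $\phi_i$ is bounded by $1$ and does not depend on block $i$ of $x$. Average the remaining factors over that block and apply Cauchy–Schwarz. This gives $A_{i-1}^2\le A_i$. ∎

**Inequality 2** (Hoeffding [13]). *A sum of at most $N$ independent random variables with values in $[-1,1]$ falls below its mean by $\alpha N$ or more with probability at most $e^{-\alpha^2N/2}$. The same holds for deviations above the mean.*

## 4. Grammars as three-party protocols

All grammars are in Chomsky normal form. A grammar has *ambiguity at most $a$* if no string of length $L$ has more than $a$ parse trees. The next lemma is the usual inside–outside decomposition, applied at a suitable node.

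**Lemma 1.** *The language of a grammar with $s$ rules and ambiguity at most $a$ is $(3,W)$-simple, where $W=1+2(1+a^3sL^3)^a$.*

**Proof:** If some block is empty, the weight is at most $1$. Otherwise let $y$ and $z$ be the first positions of the second and third blocks, and let $N(x)$ be the number of parse trees of $x$.

In a parse tree, consider the lowest common ancestor of leaves $y$ and $z$. It uses a rule $A\to A'A''$, and its children span intervals $[i,j]$ and $[j+1,l]$ with $i\le y\le j<z\le l$. Hence

$$N(x)=\sum_{A\to A'A''}\ \sum_{i\le y\le j<z\le l}\mathrm{in}_{A'}(x_i\cdots x_j)\ \mathrm{in}_{A''}(x_{j+1}\cdots x_l)\ \mathrm{out}_A(x_{<i},x_{>l}).$$

Here $\mathrm{in}_A(w)$ counts the trees that derive $w$ from $A$, and $\mathrm{out}_A(u,w)$ counts the trees that derive $uAw$ from the start symbol. The first factor ignores block 3, the second ignores block 1, and the third ignores block 2.

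If a term is nonzero at $x$, each of its factors is at most $N(x)\le a$. Truncating every factor at $a$ therefore leaves every term unchanged. It follows that $N$ has weight at most $a^3sL^3$. The language is the function $1-2\prod_{e=1}^a(1-N/e)$, and the bound follows. ∎

**Example.** Let $L$ be even, and accept a binary string when $\sum_{i<L/2}x_ix_{L-1-i}$ is odd. An unambiguous grammar of constant size generates this language from the outside inward. Across the middle of the string, the language is a Hadamard matrix. By Lindsey's lemma (see [19]), its correlation under the uniform distribution is at most $2^{-L/4}$ with every parity, and at most $n2^{-L/4}$ with every $n$-state DFA. So even weak learning of these grammars cannot be done by searching for a parity or a small automaton.

## 5. Overview of the Learning Algorithm

Let $g$ be the $(k,W)$-simple language closest to the expert. The main subroutine receives query access to a function $G$ with values in $[-1,1]$. It returns a function that can be evaluated without queries, and whose expected squared distance from $g$ is hardly larger than that of $G$. No assumption is made on $G$.

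1. For one partition, we rebuild $G$ so that its value at $x$ depends only on strings in which some block of $x$ is overwritten (Subsection 6.1).
2. We order the partitions so that in any sequence of overwrites, only $O(k^2\log L)$ of them leave a trace (Subsection 6.2).
3. We compose the rebuilding steps in this order and obtain the subroutine (Subsection 6.3).
4. We alternate between moving a hypothesis slightly toward the expert and applying the subroutine (Section 7).

## 6. The Learning Algorithm

The learner is given $k$, $W$ and $0<\epsilon,\delta\le1/2$. We use the following parameters:

$$d=\lceil\log_2L\rceil,\qquad b=2^{k-1},\qquad m=b^d,\qquad \beta=1/\lceil3/\epsilon\rceil,$$

$$\lambda=\lceil 8mW/\beta^2\rceil^{-2^k},\qquad \theta=\lambda^2/4,\qquad R=2/\lambda^4,$$

$$v=8k^2d+1,\qquad M=\bigl(m(R+1)^k\bigr)^v.$$

Since $m\le(2L)^{k-1}$,

$$M=(LW/\epsilon)^{O(k^42^k\log L)}.\tag{1}$$

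Let $\mathrm{clip}(z)$ be the point of $[-1,1]$ nearest to $z$. Let $\mathrm{round}(z)$ be a multiple of $\theta^2$ nearest to $\mathrm{clip}(z)$, with ties broken in a fixed way. As $1/\theta^2$ is an integer, $\mathrm{round}(z)\in[-1,1]$. For all $w\in[-1,1]$ and all real $z$,

$$(w-\mathrm{round}(z))^2\le(w-z)^2+4\theta^2.\tag{2}$$

Rounding serves only to keep the numbers short.

### 6.1. Rebuilding along one partition

Procedure *Rebuild* (Figure 1) defines a function on all of $\Sigma^L$. The algorithm stores its random choices and evaluates the function only where it is needed.

> **Procedure Rebuild$(\pi,G)$**
>
> 1. Draw $p_0,\dots,p_{R-1}$ from $\mu$, and $J$ uniformly from $\{0,\dots,R-1\}$, all independently.
> 2. Let $H_0=0$. For $j=0,\dots,R-1$, using the blocks of $\pi$, define
>
>    $r_j=(G-H_j)/2$,
>
>    $D_j(x)=\prod_{\emptyset\ne S\subseteq[k]}r_j(x[S\leftarrow p_j])$,
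>
>    $H_{j+1}=\mathrm{round}\bigl(H_j+\theta(D_j-\lambda H_j)\bigr)$.
> 3. Return $H=H_J$.

*Figure 1.* Procedure *Rebuild*

**Definition.** An *overwrite* consists of a nonempty set $S\subseteq[k]$ and an index $j_i\in\{0,\dots,R-1\}$ for each $i\in S$. It acts on a string by replacing block $i$ with block $i$ of $p_{j_i}$, for each $i\in S$. Let $\mathcal N(x)$ be the set of strings obtained from $x$ by one overwrite.

There are $(R+1)^k-1$ overwrites.

**Lemma 2.** *Let $G:\Sigma^L\to[-1,1]$ be fixed, and let $H$ be the output of Rebuild$(\pi,G)$.*

1. *Given the random choices, $H(x)$ can be computed from the values of $G$ on $\mathcal N(x)$, in time polynomial in $(R+1)^k$ and the length of the data.*
2. *If $g$ has weight at most $W$ for $\pi$, then $E\|H-g\|^2\le\|G-g\|^2+\beta^2/m$.*

**Proof:** *1st Claim:* If $y\in\mathcal N(x)\cup\{x\}$ and $S\neq\emptyset$, then $y[S\leftarrow p_j]\in\mathcal N(x)$. So $H_{j+1}(y)$ is determined by $H_j(y)$ and the values of $G$ and $H_j$ on $\mathcal N(x)$. We tabulate $H_0,H_1,\dots,H_J$ on $\mathcal N(x)\cup\{x\}$ in turn.

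*2nd Claim:* The functions $H_j$, $r_j$ and $D_j$ take values in $[-1,1]$, so $|D_j-\lambda H_j|\le2$. By (2),

$$\|G-H_{j+1}\|^2\le\|G-H_j\|^2-4\theta\langle r_j,D_j-\lambda H_j\rangle+8\theta^2.\tag{3}$$

The function $r_j$ is determined by $p_0,\dots,p_{j-1}$. The expectation of $\langle r_j,D_j\rangle$ over $p_j$ is therefore $\mathrm{cube}(r_j)$.

Write $r=r_J$. Sum (3) over $j$, take expectations, and use $\|G-H_0\|^2\le1$. This gives

$$E\,\mathrm{cube}(r)-\lambda\,E\langle r,H\rangle\le\frac1{4\theta R}+2\theta=\lambda^2.\tag{4}$$

We use (4) twice. First, since $\mathrm{cube}(r)\ge0$,

$$E\langle r,H\rangle\ge-\lambda.$$

Second, $rH=(G-H)H/2\le1/8$ at every point, so $E\,\mathrm{cube}(r)\le\lambda^2+\lambda/8\le\lambda$. By Inequality 1 and Jensen's inequality,

$$E\langle r,g\rangle\le W\lambda^{1/2^k}.$$

Finally, $G-g=2r+(H-g)$, and hence

$$\|H-g\|^2-\|G-g\|^2=-4\|r\|^2-4\langle r,H\rangle+4\langle r,g\rangle.$$

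The expectation of the right side is at most $4\lambda+4W\lambda^{1/2^k}\le8W\lambda^{1/2^k}\le\beta^2/m$. ∎

### 6.2. Ordering the partitions

A *cut* $c\in\{0,\dots,2^d-1\}$ separates the positions smaller than $c$ from the others. Any $k-1$ cuts, after sorting, define a $k$-partition.

There are $m$ *stages*, $t=0,\dots,m-1$, one for each tuple of cuts. Write $t=\sum_{i=0}^{d-1}t_ib^i$ in base $b$, and regard each digit $t_i$ as a vector of bits $(t_{i,1},\dots,t_{i,k-1})$. The partition $\pi_t$ is defined by the cuts

$$c_u(t)=\sum_{i=0}^{d-1}t_{i,u}\,2^{d-1-i},\qquad u=1,\dots,k-1.$$

Thus the least significant digit of $t$ supplies the most significant bits of the cuts. For $k=2$ and $L=8$ the cuts appear in the order $0,4,2,6,1,5,3,7$, which is the classical van der Corput order.

**Definition.** A *history of length $t\le m$* applies one overwrite at each of the stages $0,\dots,t-1$, in that order, using the partition of that stage. A stage is *visible* in the history if it is the last to overwrite some position.

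To see why the order matters, suppose that $k=2$ and the cuts came in the order $0,1,2,\dots$. A history that always overwrites the right block would have $L$ visible stages.

**Lemma 3.** *Every history has at most $v$ visible stages. A history of length $m$ overwrites all but at most $2k-2$ positions.*

For $0\le\ell\le d$, the *cells of level $\ell$* are the intervals $[q2^{d-\ell},(q+1)2^{d-\ell})$ with $0\le q<2^\ell$. The proof of the lemma rests on the following observation.

**Observation 1.** *Over any $b^\ell$ consecutive stages:*

1. *the tuple of level-$\ell$ cells containing $c_1,\dots,c_{k-1}$ takes every possible value;*
2. *for each $u$, the residue $c_u\bmod 2^{d-\ell}$ takes at most two values.*

Indeed, the tuple of cells corresponds bijectively to $t\bmod b^\ell$, which takes every value. The residues are determined by $\lfloor t/b^\ell\rfloor$, which takes at most two values.

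**Proof of Lemma 3:** Fix a history of length $t$ and read it backward. For $1\le e\le t$, say that stage $t-e$ has *age* $e$. Let $U_e$ be the set of positions that are not overwritten at any stage of age at most $e$, and let $U_0$ be the set of all positions. The stage of age $e$ is visible exactly when $U_e\ne U_{e-1}$.

We first show that

$$\text{if } b^\ell\le t,\text{ then }U_{b^\ell}\text{ meets at most }2k-2\text{ cells of level }\ell.\tag{5}$$

Suppose it meets cells $C_1,\dots,C_{2k-1}$, listed from left to right. By Observation 1, some stage of age at most $b^\ell$ has $c_u\in C_{2u}$ for every $u$. At that stage, all positions of $C_{2i-1}$ lie in block $i$, for each $i\in[k]$. The stage overwrites at least one block. So one of these cells is disjoint from $U_{b^\ell}$, a contradiction.

Cells of level $d$ contain at most one position. Taking $t=m$ and $\ell=d$ in (5) proves the second statement of the lemma.

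Now fix $0\le\ell<d$ with $b^\ell<t$, and consider the stages whose ages lie in $(b^\ell,b^{\ell+1}]$. They are contained in a run of $b^{\ell+1}$ consecutive stages. By Observation 1, each $c_u$ takes at most two values modulo $2^{d-\ell-1}$ on them. A cell of level $\ell$ has length $2\cdot2^{d-\ell-1}$, so it contains at most $4(k-1)$ distinct cuts of these stages.

These cuts divide the level-$\ell$ cells that meet $U_{b^\ell}$ into at most

$$(2k-2)(4k-3)\le8k^2$$

pieces. Each stage under consideration overwrites a piece either entirely or not at all. If the stage of age $e$ is visible, then some piece that meets $U_{e-1}$ is disjoint from $U_e$. Since the sets $U_e$ decrease, this happens at most once for each piece. So at most $8k^2$ of these stages are visible.

The ranges for $\ell=0,\dots,d-1$ cover all ages except age $1$. The number of visible stages is thus at most $8k^2d+1=v$. ∎

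### 6.3. Removing the queries

We now compose the rebuilding steps (Figure 2). A *short list* is a list of at most $v$ stages in increasing order, with an overwrite for each. There are at most $M$ short lists.

> **Procedure Reconstruct$(G)$**
>
> 1. For each stage $t$, independently make the random choices of *Rebuild* for $\pi_t$.
> 2. For each short list that overwrites all but at most $2k-2$ positions, apply its overwrites in order and fill the remaining positions in every possible way. Let $Q$ be the set of resulting strings.
> 3. Query $G$ on $Q$ and store the answers.
> 4. Define $G_m=G$ and $G_t=\text{Rebuild}(\pi_t,G_{t+1})$ for $t=m-1,\dots,0$, using the choices from step 1. Return $G_0$, represented by these choices and the stored answers.

*Figure 2.* Procedure *Reconstruct*

**Lemma 4.** *Let $G:\Sigma^L\to[-1,1]$ be fixed.*

1. *The set $Q$ depends only on the random choices, and $|Q|\le M|\Sigma|^{2k-2}$.*
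2. *For every $x$, the value $G_0(x)$ can be computed without further queries, in time polynomial in $M$, $|\Sigma|^k$ and the bit length of the stored answers.*
3. *For every $(k,W)$-simple $g$, $E\|G_0-g\|^2\le\|G-g\|^2+\beta^2$.*

**Proof:** The first claim is immediate from step 2.

*2nd Claim:* Let $X_t$ be the set of strings obtained from $x$ by histories of length $t$. Thus $X_0=\{x\}$, and $X_{t+1}$ is the union of the sets $\mathcal N(y)$ of stage $t$ over $y\in X_t$. By Lemma 2, the values of $G_t$ on $X_t$ can be computed from the values of $G_{t+1}$ on $X_{t+1}$.

Deleting the invisible stages from a history does not change the resulting string. By Lemma 3, each string of $X_t$ is therefore obtained from $x$ by a short list. Hence $|X_t|\le M$ for every $t$. The second statement of Lemma 3 gives $X_m\subseteq Q$.

We generate $X_0,\dots,X_m$ in turn, removing duplicates at each step. We then look up $G_m$ on $X_m$ and compute $G_{m-1},\dots,G_0$ on the corresponding sets.

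*3rd Claim:* The random choices of stage $t$ are independent of the function $G_{t+1}$. Condition on $G_{t+1}$ and apply Lemma 2 to get

$$E\|G_t-g\|^2\le E\|G_{t+1}-g\|^2+\beta^2/m.$$

Now sum over the $m$ stages. ∎

## 7. Putting it all together

Procedure *Candidate* (Figure 3) produces one hypothesis. Each query that *Reconstruct* makes in step 1 is answered by one query to the expert and one evaluation of $h_i$.

> **Procedure Candidate**
>
> 1. Let $h_0=0$. For $i=0,\dots,\beta^{-2}-1$, let $h_{i+1}=\text{Reconstruct}\bigl(\mathrm{clip}(h_i+\beta\mathcal E)\bigr)$, with fresh random choices.
> 2. Choose $I$ uniformly from $\{0,\dots,\beta^{-2}-1\}$.
> 3. Choose $\zeta$ uniformly among the odd multiples of $\theta^2/2$ in $[-1,1]$.
> 4. Return $h=\mathrm{sign}(h_I-\zeta)$.

*Figure 3.* Procedure *Candidate*

**Theorem 1.** *Let $\mu$ be a product distribution on $\Sigma^L$ and let $\mathcal E$ be any expert. Let $\mathrm{opt}$ be the least value of $\mathrm{err}(g)$ over all $(k,W)$-simple $g:\Sigma^L\to\{-1,1\}$. Given $k,W,\epsilon,\delta$, samples from $\mu$ and nonadaptive queries to $\mathcal E$, one can construct a circuit $h$ such that $\mathrm{err}(h)\le\mathrm{opt}+\epsilon$ with probability at least $1-\delta$. The running time is*

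$$|\Sigma|^{O(k)}\,(LW/\epsilon)^{O(k^42^k\log L)}\,\mathrm{polylog}(1/\delta).$$

**Proof:** Let $g$ attain the optimum. Clipping does not increase the distance to $g$. Conditioning on $h_i$ and applying Lemma 4 gives

$$E\|h_{i+1}-g\|^2\le E\|h_i+\beta\mathcal E-g\|^2+\beta^2=E\|h_i-g\|^2-2\beta\,E\langle\mathcal E,g-h_i\rangle+2\beta^2.$$

Sum over the $\beta^{-2}$ steps and use $\|h_0-g\|^2=1$. We obtain

$$E\langle\mathcal E,g-h_I\rangle\le3\beta/2.$$

The values of $h_I$ are multiples of $\theta^2$ in $[-1,1]$, so the expectation of $h(x)$ over $\zeta$ is $h_I(x)$. Hence

$$E\,\mathrm{err}(h)\le\mathrm{opt}+3\beta/4\le\mathrm{opt}+\epsilon/4.$$

The constants $\pm1$ are simple, so $\mathrm{opt}\le1/2$. By Markov's inequality,

$$\Pr[\mathrm{err}(h)>\mathrm{opt}+\epsilon/2]\le\frac{\mathrm{opt}+\epsilon/4}{\mathrm{opt}+\epsilon/2}\le1-\frac\epsilon4.$$

Run *Candidate* independently $K=\lceil(4/\epsilon)\ln(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, some candidate has error at most $\mathrm{opt}+\epsilon/2$.

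Next query the expert on $O(\epsilon^{-2}\log(K/\delta))$ fresh samples from $\mu$. By Inequality 2, with probability at least $1-\delta/2$ these estimate the errors of all candidates within $\epsilon/4$. If both events occur, the candidate with the smallest estimate has error at most $\mathrm{opt}+\epsilon$.

The queried strings depend only on the random choices. Each $h_{i+1}$ is evaluated from its own stored table, without calling $h_i$, so the evaluation cost does not grow with $i$. All stored numbers are rationals with $O(\log(1/\theta))$ bits. The time bound follows from Lemma 4 and (1). The evaluation algorithm is converted into a circuit with polynomial overhead. ∎

Combining Theorem 1 with Lemma 1 gives the result for grammars.

**Theorem 2.** *Let $\mu$ be a product distribution on $\Sigma^L$ and let $\mathcal E$ be any expert. From samples and nonadaptive queries one can construct, with probability at least $1-\delta$, a circuit whose error exceeds that of the best unambiguous grammar with at most $s$ rules by at most $\epsilon$. The running time is*

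$$|\Sigma|^{O(1)}\,(sL/\epsilon)^{O(\log L)}\,\mathrm{polylog}(1/\delta).$$

*For grammars of ambiguity at most $a$, the same holds with $sL$ replaced by $(asL)^a$.*

For a distribution on strings of several lengths that is a product distribution on each length, such as the one in [20], we apply the theorem to each length separately.

When the errors are independent, the learner also corrects them. This is the setting that Section 9.4 of [20] calls the general problem.

**Theorem 3.** *Fix $k$. Let $\mu$ be uniform and let $f:\Sigma^L\to\{-1,1\}$ be $(k,W)$-simple. Suppose that $\mathcal E(x)\ne f(x)$ with probability $\eta(x)\le1/2-\gamma$, independently for different $x$, where $\gamma>0$ is known and the function $\eta$ is arbitrary and unknown. There is a constant $C_k$ such that if*

$$L\ge C_k\log L\cdot\log\frac{LW}{\epsilon\gamma\delta},$$

*then with probability at least $1-\delta$ one can construct $h$ with $\Pr_x[h(x)\ne f(x)]\le\epsilon$. The running time is $|\Sigma|^{O(1)}(LW/(\epsilon\gamma))^{O(\log L)}\,\mathrm{polylog}(1/\delta)$.*

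**Proof:** Run the algorithm of Theorem 1 with accuracy $\alpha=\epsilon\gamma/2$ and confidence parameter $\delta/2$. Let $N=|\Sigma|^L$. By Lemma 4 and (1), the number of queries is at most

$$q=|\Sigma|^{2k-2}(LW/\alpha)^{O(\log L)}\log(2/\delta).$$

For sufficiently large $C_k$, the assumption on $L$ gives $q\le\alpha N$ and $e^{-\alpha^2N/2}\le\delta/2$.

Let $A=\{x:h(x)\ne f(x)\}$. Then

$$N\bigl(\mathrm{err}(h)-\mathrm{err}(f)\bigr)=\sum_{x\in A}\mathcal E(x)f(x).$$

Condition on the learner's random choices and on the answers it received. This fixes $A$. The terms at unqueried strings remain independent, and each has mean at least $2\gamma$. Their sum therefore has mean at least $2\gamma|A|-q$. The queried strings contribute at least $-q$. By Inequality 2, with probability at least $1-\delta/2$ the whole sum is at least

$$2\gamma|A|-2q-\alpha N\ge2\gamma|A|-3\alpha N.$$

By Theorem 1, the sum is at most $\alpha N$ with probability at least $1-\delta/2$. When both bounds hold, $|A|/N\le2\alpha/\gamma=\epsilon$. ∎

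## 8. Further Examples

Theorems 1 and 3 apply to each of the following classes.

**Boolean combinations.** Any Boolean function of $n$ languages that are $(k,W)$-simple is $(k,(1+W)^n)$-simple. To see this, write the Boolean function as a multilinear polynomial in $\pm1$ variables. Its coefficients have absolute value at most $1$, and a monomial of degree $e$ has weight at most $W^e$.

In particular, the running time stays quasi-polynomial for arbitrary combinations of polylogarithmically many unambiguous grammars of polynomial size. Such languages need not be context-free.

**Multihead automata.** Consider a deterministic automaton with $s$ states and $\kappa$ one-way heads, whose input is followed by an end marker. It has at most $Z=s(L+1)^\kappa$ configurations. Let $k=\kappa+1$. Given a $k$-partition, call each block, and also the end marker, a *region*.

During a run, record the configuration after each step in which some head enters a new region. This record has length at most $\kappa k$, and it divides the run into phases. During one phase the heads read at most $\kappa<k$ blocks, and the phase's initial configuration determines which. So the condition that a given phase ends as recorded, or ends in acceptance, ignores some block.

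The indicator of acceptance with a given record is therefore a cylinder product. Each accepted string has exactly one record. Hence the language is $(k,\,1+2(Z+1)^{\kappa k})$-simple. For fixed $\kappa$, alphabet and confidence, the running time in Theorem 1 is $(sL/\epsilon)^{O(\log L)}$.

**Counting local conditions.** Let $f(x)=F(P(x))$, where $F$ is an arbitrary $\pm1$-valued function and $P$ counts how many of $n$ conditions hold. Suppose each condition depends on at most $k-1$ positions.

As Håstad and Goldmann [12] observed, each condition ignores some block. Thus $P=P_1+\dots+P_k$, where $P_i$ ignores block $i$ and takes values in $\{0,\dots,n\}$. Summing over the possible values of $(P_1,\dots,P_k)$ shows that $f$ is $(k,(n+1)^k)$-simple. This class includes all polynomials of degree less than $k$ over $GF(2)$.

## 9. Extensions and Further Research

### 9.1. Finite-state sources

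A *finite-state source* has $z$ states, a start state, and a seed alphabet $\Gamma$ with a distribution on it. At each position it draws an independent seed. The seed and the current state determine the output letter and the next state. Let $\mathrm{gen}(\rho)$ be the string produced by the seeds $\rho\in\Gamma^L$. Hidden Markov models can be written in this form.

If the source is known, Theorem 1 holds for its output distribution, with $\Sigma$ replaced by $\Gamma$, with $W$ replaced by $z^{k-1}W$, and with a randomized hypothesis.

To prove this, let $g$ be $(k,W)$-simple and fix a $k$-partition. Split $g\circ\mathrm{gen}$ into $z^{k-1}$ terms according to the states at the cuts. The indicator that the seeds lead to these states is a product of functions of single blocks, and so is a cylinder product. Once the states are fixed, each output block is a function of the corresponding block of seeds. Each term therefore has weight at most $W$.

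Apply Theorem 1 to the expert $\mathcal E\circ\mathrm{gen}$, and let $h$ be the result. On input $x$, sample $\rho$ conditioned on $\mathrm{gen}(\rho)=x$ by dynamic programming, and answer $h(\rho)$. If $x$ comes from the source, then $\rho$ has the product distribution on seeds. So this predictor has the same error as $h$.

### 9.2. Further Research

We do not know whether the factor $\log L$ in the exponent of Theorem 2 can be removed while arbitrary errors are allowed. In our analysis it enters only through the number of visible stages.

We also do not know how to tolerate arbitrary errors in quasi-polynomial time for grammars of unbounded ambiguity. Lemma 1 needs a bound on the number of parse trees in order to pass from counting them to deciding whether one exists. An algorithm for the general case would in particular be an agnostic learner for nondeterministic automata.

Finally, our hypothesis is a circuit of quasi-polynomial size. It would be useful to know when it can be replaced by a small grammar.
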